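# The Limit of Chi-Square Noise Calibration Against Membership Inference for Random Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertan and van Dijk calibrate random-allocation DP-SGD with a closed-form bound on the advantage of membership inference attacks. Their bound uses the noise only through the chi-square divergence of one step. When privacy is high, the exact advantage for Gaussian noise is $\sqrt{2/\pi}\approx0.80$ times the bound. We determine how much of this gap any analysis with the same information can close. The bound can be multiplied by a constant $K\approx0.90$, defined by an explicit differential equation, and by no smaller constant. The upper bound holds for all adaptively chosen mechanisms. The matching lower bound is a protocol whose steps are randomized responses with erasures. We also find the optimal true-positive rate at every false-positive rate in this regime. Both results come from a sharp inequality for martingales that can jump up but can only move down in small steps.

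## 1 Introduction

Under random allocation, a private training run has $E$ epochs of $M$ steps, and each record enters one uniformly random step of each epoch (Chua et al., 2025; Feldman and Shenfeld, 2025). A membership inference attack tries to decide whether a given record was used. Its best advantage is the total variation distance $d_{\rm TV}(P,Q)$ between the outputs without and with the record. Its best accuracy under equal priors is $\frac12+\frac12d_{\rm TV}(P,Q)$.

For DP-SGD with noise multiplier $\sigma$, put $\kappa=e^{1/\sigma^2}-1$. Ertan and van Dijk (2026, Theorem 3.3) prove that

$$d_{\rm TV}(P,Q)\le U(c_E),\qquad c_E=(1+\kappa/M)^E-1,\tag{1}$$

where $U(c)=\frac12\sqrt c$ for $c\le1$ and $U(c)=c/(1+c)$ for $c\ge1$. They also compute the exact worst case for Gaussian noise. At fixed $\sigma$, as $M\to\infty$ with $E/M\to0$, it is $(\sqrt{2/\pi}+o(1))\,U(c_E)$ (their Proposition C.6).

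The number $\kappa$ is the chi-square divergence of a single step. In fact (1) holds for every algorithm whose steps have divergence at most $\kappa$, that is, whose steps satisfy Rényi differential privacy of order two with parameter $\ln(1+\kappa)$ (Mironov, 2017). Its proof divides the divergence by $M$, composes the epochs, and converts to total variation. Each of these three operations is optimal on its own.

How much of the lost factor can be recovered from $M$, $E$ and $\kappa$ alone? The answer is about half. Let $W(M,E,\kappa)$ be the largest advantage over all such algorithms. We show that in the same limit

$$\frac{W(M,E,\kappa)}{U(c_E)}\longrightarrow K\approx0.90 .\tag{2}$$

The reason for $K<1$ is that one step can raise the likelihood ratio a great deal, but can lower it only by about $1/M$. The reason for $K>\sqrt{2/\pi}$ is that a second moment does not forbid rare large steps, and an algorithm can choose their size from its earlier outputs.

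**Contributions.**

1. *The optimal bound from the chi-square divergence of a step* (Theorem 3.2). We find the worst-case true-positive rate at every false-positive rate, up to an explicit error at every finite size with $E\kappa/M\le1$. This gives (2).
2. *A sharp martingale inequality and a matching protocol* (Theorems 4.1 and 4.2). The protocol can be made at least as private as the Gaussian mechanism at every step and at every Rényi order in $(1,2]$. So knowing all these orders does not improve $K$.
3. *Cases where the closed form is exact* (Proposition 3.4). For $c_E<1$, the bound (1) cannot be improved at all from the divergence of whole epochs.
4. *The limit at fixed noise* (Theorem 3.6). When $E/M\to r>0$ the improvement by $K$ persists, and the worst case strictly exceeds the Gaussian limit for every $r$.

**Organization.** Section 2 defines the class of algorithms. Section 3 states the optimal bound, and Section 4 describes the protocol that attains it. Section 5 covers earlier work and limitations. The proofs are in the appendices.

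## 2 Setting

**The protocols.** A protocol has $n=EM$ steps. Step $k$ has two output distributions $P_k$ and $Q_k\ll P_k$, both of which may depend on the earlier outputs. Without the record, every step samples from $P_k$. With the record, one step of each epoch samples from $Q_k$ instead, and these steps are chosen uniformly and independently. We call the protocol *admissible* if, for every history,

$$\chi^2(Q_k\|P_k)=\mathbb E_{P_k}(Y_k-1)^2\le\kappa,\qquad Y_k=\frac{\mathrm dQ_k}{\mathrm dP_k}.$$

The first output may reveal a coin that is independent of the record. So a public mixture of admissible protocols is admissible. A training algorithm fits this model once the allocation of the other records is revealed as such a coin, which can only help the attacker. In particular DP-SGD is admissible with $\kappa=e^{1/\sigma^2}-1$.

**The membership test.** Let $P$ and $Q$ be the distributions of all $n$ outputs without and with the record. A test $\phi$ with values in $[0,1]$ has false-positive rate $\mathbb E_P\phi$ and true-positive rate $\mathbb E_Q\phi$. For $0<\alpha<1$ define

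$$\beta^*(\alpha)=\sup\{\mathbb E_Q\phi:\ \mathbb E_P\phi=\alpha\},\qquad W=\sup_\alpha\{\beta^*(\alpha)-\alpha\},$$

where the first supremum is over all admissible protocols and all tests. Thus $W$ is the smallest bound on total variation that follows from $M$, $E$ and $\kappa$.

**The likelihood ratio.** Averaging over the steps that hold the record gives

$$\Lambda=\frac{\mathrm dQ}{\mathrm dP}=\prod_{e=1}^EL_e,\qquad L_e=\frac1M\sum_{k\text{ in epoch }e}Y_k .\tag{3}$$

Under $P$ the variables $Y_k-1$ are martingale differences. They have conditional variance at most $\kappa$, and they are at least $-1$. The first fact gives $\mathbb E_P\Lambda^2\le1+c_E$, and hence (1). Our improvement comes from the second. Throughout, $s=\sqrt{E\kappa/M}$, $x_+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function.

## 3 The Optimal Chi-Square Bound

We first define the constant. Consider the differential equation

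$$\Xi'(u)=\sqrt{1+\frac{1-e^{-u}}{\Xi(u)}}-e^{-u}\quad(u>0),\qquad \Xi(0+)=0 .\tag{4}$$

With $A=\sqrt\Xi$, $B=\sqrt{\Xi+1-e^{-u}}$ and $C=\sqrt{\Xi+1}$, put

$$\eta=\int_0^\infty\frac{(C-A)(B-A)}{C(C+B)}\,e^{-u}\,\mathrm du,\qquad K=\sqrt{2/e}\;e^{\eta},\qquad m=K/2 .\tag{5}$$

**Proposition 3.1 (The constant).** *Equation (4) has exactly one positive solution, and $0.857<\sqrt{2/e}<K<0.94$.*

Numerical integration gives $\eta\approx0.048$ and $K\approx0.90$. These two values are not certified, and no proof uses them.

Next we define a function $h$ on the real line. For $x\ge0$ let

$$h(x)=x+m\int_x^\infty(t-x)e^{-t^2/2}\,\mathrm dt .\tag{6}$$

On the negative half-line we use the parameter $u>0$. Put $\xi=\sqrt2A$ and $z=\sqrt2B$, which both increase from $0$ to $\infty$, and let

$$j=me^{u-z^2/2},\qquad p=h'(z)-j\,(z+\xi),\qquad h(-\xi)=j-\xi p .\tag{7}$$

The function $h$ is convex (Lemma A.1). Its conjugate

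$$I(\alpha)=\inf_{x\in\mathbb R}\{h(x)-\alpha x\},\qquad 0\le\alpha\le1,$$

is concave and continuous, is positive on $(0,1)$, and has maximum $h(0)=m$.

**Theorem 3.2 (Optimal bound).** *Let $M,E\ge1$ and $\kappa>0$ satisfy $s\le1$. For every $\alpha\in(0,1)$,*

$$\bigl|\beta^*(\alpha)-\alpha-sI(\alpha)\bigr|\le\frac{s^2}2+\frac{(1+\kappa)(1+\ln EM)}M .\tag{8}$$

*The same error bounds $|W-\frac K2s|$. Both statements remain true if admissibility also requires $\chi^2(P_k\|Q_k)\le\kappa$.*

Divided by $s$, the error is $s/2+(1+\kappa)(1+\ln n)/\sqrt{n\kappa}$. Since $U(c_E)\sim s/2$ as $s\to0$, we obtain (2).

**Corollary 3.3 (Optimal factor).** *Fix $\kappa$ and let $M\to\infty$ with $E/M\to0$. Then $W/U(c_E)\to K$.*

To translate this into noise, take $\sigma$ large, so that $\kappa\approx1/\sigma^2$ and $s$ is nearly proportional to $1/\sigma$. In the limit of the corollary, the exact Gaussian value saves about $20\%$ of the noise that (1) asks for. An analysis that knows only $M$, $E$ and $\kappa$ can save about $10\%$ and no more.

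**Small false-positive rates.** Ertan and van Dijk (2026, Proposition B.2) bound the true-positive rate by $\alpha+\sqrt{c_E\,\alpha(1-\alpha)}$. Theorem 3.2 replaces $\sqrt{\alpha(1-\alpha)}$ by the optimal function $I$, which is not symmetric. As $\alpha\to0$ we have $I(\alpha)\sim\sqrt\alpha$ by Lemma A.1(e), so their bound is asymptotically optimal at that end. For $\alpha\ge1-m\sqrt{\pi/2}$, formula (6) gives the rescaled Gaussian profile

$$I(\alpha)=m\exp\Bigl\{-\tfrac12\,\Phi^{-1}\Bigl(\tfrac{1-\alpha}{m\sqrt{2\pi}}\Bigr)^2\Bigr\}.$$

**Where the closed form is exact.** An error of order at least $1/M$ is needed in (8), because the improvement disappears when $s$ is of that order.

**Proposition 3.4 (Exact cases).** *If $c_E\le(2M+1)^{-2}$, or if $M=1$ and $c_E<1$, then $W=U(c_E)$.*

Apply the case $M=1$ with $\kappa/M$ in place of $\kappa$. It shows that for $c_E<1$ no analysis can improve (1) if it summarizes each epoch by its conditional chi-square divergence.

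**The limit at fixed noise.** For larger $s$ we first treat Poisson subsampling, where step $k$ holds the record with probability $q_k$.

**Proposition 3.5 (Poisson subsampling).** *Take $n$ admissible steps and rates $q_k\in[0,q]$ that are determined by the earlier outputs, where $0<q<1$. Let $\tilde Q$ have density $\prod_k(1+q_k(Y_k-1))$ with respect to $P$. Put*

$$a=q\sqrt{\frac{n\kappa}{1-q}},\qquad \zeta=\frac q{1-q}\Bigl(\frac{\sqrt\kappa}2+\frac{1+\ln n}{18}\Bigr).$$

*Every test with $\mathbb E_P\phi=\alpha$ and $\mathbb E_{\tilde Q}\phi=\beta$ satisfies $\int_\alpha^\beta\frac{\mathrm dt}{aI(t)+\zeta}\le1$. In particular $d_{\rm TV}(P,\tilde Q)\le\frac K2a+\zeta$.*

**Theorem 3.6 (Fixed rate).** *Fix $\kappa$, let $M\to\infty$ with $E/M\to r\in(0,\infty)$, and put $\mu=\sqrt{r\kappa}$. Then*

$$2\Phi(\mu/2)-1<\liminf W\le\limsup W\le\tfrac K2\mu .$$

*Moreover, for each $\alpha\in(0,1)$ the number $\beta=\limsup\beta^*(\alpha)$ satisfies $\int_\alpha^\beta\mathrm dt/I(t)\le\mu$.*

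The left side is the limit for Gaussian noise (Ertan and van Dijk, 2026, Theorem 3.5). Here $c_E\to c=e^{\mu^2}-1$, so the right side is $\frac K2\sqrt{\ln(1+c)}$. This is less than $K\,U(c)$ whenever $c\le1$.

## 4 The Worst-Case Protocol

When $s$ is small, $\Lambda-1$ is close to $M^{-1}\sum_k(Y_k-1)$. The problem is then to maximize the expected positive part of a martingale whose increments are bounded below. The answer is

$$V(x,\tau)=\sqrt\tau\,h(x/\sqrt\tau),$$

where $x$ is the starting point and $\tau$ is the total variance.

**Theorem 4.1 (Martingales with small downward steps).** *Let $d_1,\dots,d_n$ be martingale differences with $d_k\ge-\varepsilon$ and with conditional variances at most $v$. For every real $x$,*

$$\mathbb E\Bigl(x+\sum_kd_k\Bigr)_+\le V(x,nv)+\frac{\sqrt v}2+\frac{\varepsilon(1+\ln n)}{18}.$$

At $x=0$ this gives $\mathbb E|\sum_kd_k|\le(K+o(1))\sqrt{nv}$ for fixed $v$ and $\varepsilon$.

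**The construction.** Each step reads one bit, which says whether the target record is in its batch. Given a parameter $R>1$, put $\omega=\kappa R/(R-1)^2$. With probability $1-\omega$ the step outputs an erasure. Otherwise it reports the bit truthfully with probability $R/(1+R)$ and flips it with probability $1/(1+R)$. If $R\ge1+\kappa+\sqrt\kappa$ then $\omega\le1$, and the step has chi-square divergence exactly $\kappa$ in both directions.

It remains to choose $R$. Define a jump size $y(x,\tau)$ by

$$y(x,\tau)=0\ \text{ for }x\ge0,\qquad y(-\xi\sqrt\tau,\tau)=(z+\xi)\sqrt\tau .$$

Fix a starting point $x$ and a number $b\ge\kappa+\sqrt\kappa$. Step $k$ uses

$$R_k=1+\max\{b,\ y(x_{k-1},\tau_k)\},\qquad x_k=x+\sum_{i\le k}(Y_i-1),\qquad\tau_k=(n-k+1)\kappa .\tag{9}$$

The score $x_{k-1}$ is a function of the earlier outputs, so the protocol is admissible. While the score is positive, it moves by small steps. While it is negative, it drifts down and waits for a rare jump from $-\xi\sqrt\tau$ to $z\sqrt\tau$.

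**Theorem 4.2 (Matching lower bound).** *The protocol (9) satisfies*

$$\mathbb E_P(x_n)_+\ge V(x,n\kappa)-\frac{2\sqrt\kappa}3-\frac{(1+b)(1+\ln n)}6 .$$

**Remark 4.3 (Lower Rényi orders do not help).** Take $b=e^2(1+\kappa)^3$ and $\kappa=e^{1/\sigma^2}-1$. Then every step has Rényi divergence at most $\lambda/(2\sigma^2)$ at every order $\lambda\in(1,2]$, in both directions (Appendix B.5). These are the divergences of the Gaussian mechanism. Since $b$ does not depend on $n$, Corollary 3.3 also holds for this smaller class of protocols.

## 5 Related Work and Limitations

**Random allocation and Rényi accounting.** Feldman and Shenfeld (2025) and Dong et al. (2025) compute Rényi divergences of random allocation. The closest work is Ertan and van Dijk (2026), whose linearization of $\Lambda$ we extend to dependent steps. Van Dijk and Ertan (2026) give closed-form trade-off bounds for Gaussian noise. The conversion $U$ appears in Sason and Verdú (2016), and Asoodeh et al. (2021) find optimal conversions of a final Rényi guarantee. Theorem 3.2 instead optimizes amplification, composition and conversion together. The proof of Theorem 3.6 writes allocation as subsampling at the posterior rate, an idea of Feldman and Shenfeld (2025). Tran et al. (2026) study Gaussian approximations under fully adaptive composition.

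**Extremal problems with two moments.** Scarf (1958) maximizes $\mathbb E(x+S)_+$ given the mean and variance of $S$. His bound remains sharp for martingales with jumps of both signs, as the parabolic martingale of Émery (1989) shows. Proposition 3.4 adapts that martingale. For independent summands, Li and Prokhorov (2024) give a bound with two-point extremal laws, whose constant for $\mathbb E|S|$ tends to $\sqrt{2/e}$. We do not use their bound, but (5) shows that adaptive steps exceed this constant by the factor $e^\eta$. Proving a sharp martingale inequality by constructing its value function is the method of Burkholder (1984). To our knowledge the function $h$ and the constant $K$ are new.

**Limitations.** The lower bound concerns what follows from the divergence of the steps. It does not say that DP-SGD with Gaussian noise leaks more than the exact value of Ertan and van Dijk. Our two bounds match when $s\to0$, and at a fixed $r>0$ we only enclose the worst case. The error in (8) is too large to improve (1) numerically at the sizes of their training experiments.

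## 6 Conclusion

In the high-privacy limit, the chi-square divergence of an epoch certifies the closed form (1) and nothing better. The chi-square divergence of a step certifies exactly $K\approx0.90$ times the closed form. Reaching the Gaussian factor $\sqrt{2/\pi}$ requires information that bounds on the Rényi orders in $(1,2]$ do not contain.

## Appendix A. The Constant and the Value Function

In this appendix $w=e^{-u}$, $D=1-w$ and $g=(1+\sqrt5)/2$, so that $g^2=1+g$. We use the elementary inequalities $uw\le u/(1+u)\le D\le u$.

### A.1 Proof of Proposition 3.1

*Existence.* On the line $\Xi=u/g$ the right side of (4) is at least $\sqrt{1+gw}-w$. This exceeds $1/g$, because

$$1+gw-(1/g+w)^2=(1-w)(w+1/g)>0 .$$

So for $\delta>0$ the solution with $\Xi(\delta)=\delta/g$ stays above the line. There $D/\Xi\le g$, and hence $0<\Xi'\le g-w$. These solutions therefore exist for all $u\ge\delta$ and are $g$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $\delta\to0$. The limit solves (4) and satisfies

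$$u/g\le\Xi,\qquad \Xi+D\le gu .\tag{10}$$

*Uniqueness.* The right side of (4) decreases in $\Xi$. So the distance between two positive solutions is nonincreasing in $u$. It tends to $0$ as $u\to0$, and hence it vanishes.

*The bounds on $K$.* Put $\rho=A/B$ and $t=B/C$. Then $0<t<1$, and $1/g\le\rho<1$ because $0<D/\Xi\le g$. The fraction in (5) is positive, and it equals

$$\frac{(1-\rho)(1-\rho t)\,t}{1+t}\le\frac1{g^2}\cdot\frac{t(1-t/g)}{1+t}\le g^{-5}.$$

For the last step, the derivative of $t(1-t/g)/(1+t)$ has the sign of $g-2t-t^2$, which vanishes at $t=1/g$. Thus $0<\eta\le g^{-5}<0.091$, and $\sqrt{2/e}<K<0.94$. In particular $m<\frac12$. ∎

### A.2 Properties of $h$

Write $J(x)=h(x)-xh'(x)$. Note that $I(h'(x))=J(x)$ once $h$ is known to be convex.

**Lemma A.1.**

(a) *$h\in C^2(\mathbb R)$, $h'$ increases from $0$ to $1$, and $x_+\le h(x)\le x_++m$.*

(b) *$0<h''\le J\le m$ and $x^2h''(x)\le m$. For $x\ge0$ we have $h''(x)=J(x)$.*

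(c) *$-\frac13\le h'''(x)\le1$ for $x\ne0$.*

(d) *For every $x$ and every $d\ge0$,*
$$h(x+d)\le h(x)+h'(x)\,d+\tfrac12J(x)\,d^2 ,$$
*with equality at $x=-\xi$, $d=z+\xi$.*

(e) *As $\xi\to\infty$, $J(-\xi)\sim\frac1{2\xi}$, $h'(-\xi)\sim\frac1{4\xi^2}$ and $h(-\xi)\sim\frac1{4\xi}$.*

*Proof.* For $x\ge0$, formula (6) gives $h''=J=me^{-x^2/2}$. The claims for $x\ge0$ follow from this, where (d) holds because $h''$ decreases. We turn to $x=-\xi<0$ and write $y=z+\xi$.

*Step 1, the derivatives.* By definition $(z-\xi)y=2D$, and by (10) we have $\xi<z\le g\xi$. Equation (4) says that $\Xi'=z/\xi-w$, and so $(\Xi+D)'=z/\xi$. Let a dot denote $\mathrm d/\mathrm dz$, and put $N=1+\xi y/2\ge1+\xi^2$. Then

$$\dot u=\xi,\qquad\dot\xi=\frac z\xi-w=\frac{z-\xi}\xi\,N,\qquad \frac{\mathrm dj}{\mathrm dz}=-(z-\xi)\,j .$$

Since $h''(z)=jw$,

$$\dot p=jw+2Dj-j\Bigl(1+\frac z\xi-w\Bigr)=-\frac{z-\xi}\xi\,j .$$

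So $\mathrm dj/\mathrm dz=\xi\dot p$, and the derivative of $j-\xi p$ is $-\dot\xi p$. Therefore

$$h'(-\xi)=p,\qquad J(-\xi)=j,\qquad h''(-\xi)=-\dot p/\dot\xi=j/N .\tag{11}$$

As $u\to0$, the values $h(-\xi)$, $h'(-\xi)$ and $h''(-\xi)$ tend to $m$, $h'(0)$ and $m$. Hence $h\in C^2$. As $\xi$ grows, $j$ decreases strictly from $m$ and $N$ increases. This proves (b), and it shows that $h''$ increases strictly on $(-\infty,0]$.

*Step 2, the behavior at $-\infty$.* The function $AC-\ln(A+C)$ has derivative $A/C$ with respect to $\Xi$. Using $\Xi'=B/A-w$, $C^2-B^2=w$ and $C^2-A^2=1$, we get

$$\frac{\mathrm d}{\mathrm du}\bigl\{u-AC+\ln(A+C)\bigr\}=1-\frac BC+\frac{wA}C=w\Bigl(1-\frac{(C-A)(B-A)}{C(C+B)}\Bigr).$$

The expression in braces vanishes at $u=0$, so it tends to $1-\eta$ as $u\to\infty$. In this limit $AC=z^2/2-\frac12+o(1)$ and $A+C\sim\sqrt2\,z$. Hence

$$ze^{u-z^2/2}\to e^{1/2-\eta}/\sqrt2=1/K .$$

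Since $y\sim2z\sim2\xi$, it follows that $jy\to2m/K=1$ and $p\to0$. By (11), $j\sim1/(2\xi)$ and $h''(-\xi)\sim1/(2\xi^3)$. Integration gives $p\sim1/(4\xi^2)$, and then $h(-\xi)=j-\xi p\sim1/(4\xi)$. This proves (e). It also completes (a), because $h$ now increases from $0$ to $m$ on $(-\infty,0]$.

*Step 3, the third derivative.* By (10), $\xi^2/z^2\le1-D/(gu)$, so $z/\xi\ge1+D/(2gu)$. Therefore

$$\dot\xi\ge D+\frac D{2gu}\ge\frac{D(1+1/u)}{2g}\ge\frac1{2g}.$$

With $z\le g\xi$ this gives

$$0\le\frac{\mathrm dN}{\mathrm d\xi}=\frac y2+\frac\xi2\Bigl(1+\frac{\mathrm dz}{\mathrm d\xi}\Bigr)\le\Bigl(1+\frac{3g}2\Bigr)\xi\le3.5\,\xi .$$

Also $\mathrm dj/\mathrm d\xi=-\xi j/N$. Hence $0\le h'''(-\xi)\le4.5\,m\xi/(1+\xi^2)^2\le1$, since $\xi/(1+\xi^2)^2\le\frac13$. This proves (c).

*Step 4, the parabola.* Let

$$f(t)=h(-\xi)+p\,(t+\xi)+\tfrac12j\,(t+\xi)^2-h(t).$$

Then $f(-\xi)=f'(-\xi)=0$, and $f'(z)=0$ by the definition of $p$. Moreover $f(z)=0$, because

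$$j-\xi p+py+\tfrac12jy^2=j+zh'(z)-\tfrac12jy(z-\xi)=jw+zh'(z)=h(z).$$

The last equality is $J(z)=jw$. The function $f''=j-h''$ is positive at $-\xi$, negative at $0$ and positive at $z$. It is strictly monotone on each side of $0$. So there are $-\xi<t_1<0<t_2<z$ such that $f$ is convex on $[-\xi,t_1]$ and on $[t_2,\infty)$, and concave on $[t_1,t_2]$. Each convex piece contains a double zero, so $f\ge0$ there. The concave piece has nonnegative endpoint values, so $f\ge0$ there too. This proves (d). ∎

## Appendix B. Proofs

### B.1 The martingale inequality and the protocol

With $t=x/\sqrt\tau$ we have

$$V_{xx}=\frac{h''(t)}{\sqrt\tau},\qquad V_\tau=\frac{J(t)}{2\sqrt\tau},\qquad V_{\tau\tau}=\frac{t^2h''(t)-J(t)}{4\tau^{3/2}} .$$

By Lemma A.1(b), $0<V_\tau\le m/(2\sqrt\tau)$ and $|V_{\tau\tau}|\le m/(4\tau^{3/2})$. So at $\tau=iv$, for an integer $i\ge1$,

$$|V(x,\tau+v)-V(x,\tau)-vV_\tau(x,\tau)|\le\frac{m\sqrt v}{8\,i^{3/2}} .\tag{12}$$

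These errors sum over $i\ge1$ to at most $m\sqrt v/3$.

Taylor's formula in $x$ reads

$$V(x+d,\tau)=V(x,\tau)+d\,V_x(x,\tau)+d^2\Delta(d),\qquad\Delta(d)=\int_0^1(1-\theta)V_{xx}(x+\theta d,\tau)\,\mathrm d\theta .$$

By parts (b) and (d) of Lemma A.1, $\Delta(d)\le V_\tau$ for $d\ge0$, with equality at $d=y(x,\tau)$. By part (c), the slope of $\Delta$ lies between $-1/(18\tau)$ and $1/(6\tau)$. Hence, for all real $d$,

$$V_\tau-\frac{|d-y(x,\tau)|}{6\tau}\le\Delta(d)\le V_\tau+\frac{(-d)_+}{18\tau}.\tag{13}$$

Below, $\mathbb E_{k-1}$ is the conditional expectation given the first $k-1$ steps.

*Proof of Theorem 4.1.* Put $x_k=x+d_1+\dots+d_k$ and $\tau_k=iv$, where $i=n-k+1$. By (13) and then (12),

$$\begin{aligned}\mathbb E_{k-1}V(x_k,\tau_k)&\le V(x_{k-1},\tau_k)+vV_\tau(x_{k-1},\tau_k)+\frac\varepsilon{18i}\\&\le V(x_{k-1},\tau_{k-1})+\frac{m\sqrt v}{8i^{3/2}}+\frac\varepsilon{18i}.\end{aligned}$$

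Take expectations and sum over $k=1,\dots,n$. At the end, $(x_n)_+\le V(x_n,v)$ by Lemma A.1(a). At the start, $V(x,(n+1)v)\le V(x,nv)+m\sqrt v/2$. The claim follows from $m/2+m/3\le\frac12$ and $\sum_{i\le n}1/i\le1+\ln n$. ∎

*Proof of Theorem 4.2.* Fix the first $k-1$ outputs, and write $R=R_k$ and $y=y(x_{k-1},\tau_k)$. Under $P$, the increment $d=Y_k-1$ equals $R-1$ with probability $\omega/(1+R)$, equals $1/R-1$ with probability $\omega R/(1+R)$, and is zero otherwise. It has mean zero. The two nonzero values contribute $\kappa R/(1+R)$ and $\kappa/(1+R)$ to its variance. The first is within $b$ of $y$, and the second is within $y+1\le R$ of $y$. So

$$\mathbb E_{k-1}d^2=\kappa,\qquad\mathbb E_{k-1}\bigl[d^2|d-y|\bigr]\le\kappa(b+1).$$

By (13) and (12) with $v=\kappa$ and $i=n-k+1$,

$$\mathbb E_{k-1}V(x_k,\tau_k)\ge V(x_{k-1},\tau_{k-1})-\frac{m\sqrt\kappa}{8i^{3/2}}-\frac{1+b}{6i}.$$

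Sum over $k$, and use $V(x,(n+1)\kappa)\ge V(x,n\kappa)$ and $(x_n)_+\ge V(x_n,\kappa)-m\sqrt\kappa$. The claim follows from $m+m/3\le\frac23$. ∎

### B.2 Proof of Theorem 3.2

*The remainder.* Put $S=\sum_k(Y_k-1)$, $\gamma=\kappa/M$ and $\Lambda_e=L_1\cdots L_e$. Given the earlier epochs, $L_e-1$ has mean zero and variance at most $\gamma$ under $P$. Hence $\mathbb E_P(\Lambda_e-1)^2\le(1+\gamma)^e-1$. The remainder

$$\mathcal R=\Lambda-1-S/M=\sum_e(\Lambda_{e-1}-1)(L_e-1)$$

is a sum of martingale differences. So for $s\le1$,

$$\mathbb E_P\mathcal R^2\le\gamma\sum_{e=1}^E\bigl((1+\gamma)^{e-1}-1\bigr)=c_E-s^2\le e^{s^2}-1-s^2\le s^4 .$$

Since $\mathcal R$ has mean zero, every test satisfies

$$|\mathbb E_P[\mathcal R\phi]|=\bigl|\mathbb E_P[\mathcal R(\phi-\tfrac12)]\bigr|\le s^2/2 .\tag{14}$$

*The linear part.* Let $H(\alpha)$ be the supremum of $\mathbb E_P[S\phi]$ over admissible protocols and tests with $\mathbb E_P\phi=\alpha$. By (14), $|\beta^*(\alpha)-\alpha-H(\alpha)/M|\le s^2/2$. The function $H$ is finite on $[0,1]$, and it is concave because public mixtures are admissible. Its conjugate is

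$$G(x)=\sup_\alpha\{H(\alpha)+x\alpha\}=\sup_{\text{protocols}}\mathbb E_P(x+S)_+ .$$

A finite concave function has a supporting line at each interior point. So $H(\alpha)=\inf_x\{G(x)-x\alpha\}$ for $0<\alpha<1$.

Apply Theorem 4.1 with $v=\kappa$ and $\varepsilon=1$, and Theorem 4.2 with $b=\kappa+\sqrt\kappa$. Since $\sqrt\kappa\le(1+\kappa)/2$, they give

$$|G(x)-V(x,n\kappa)|\le(1+\kappa)(1+\ln n)\quad\text{for every }x .$$

Also $\inf_x\{V(x,n\kappa)-x\alpha\}=\sqrt{n\kappa}\,I(\alpha)=MsI(\alpha)$. This proves (8), and the supremum over $\alpha$ gives the statement about $W$. The protocols that are admissible in both directions are closed under public mixtures and include (9), so the same proof covers them. ∎

### B.3 Proof of Proposition 3.4

Write $c=c_E<1$ and $\gamma=\kappa/M$. For $0\le e\le E$ let

$$F_e(x)=(1+\gamma)^{E-e}x^2-2x+1-c .$$

The discriminant is at least $4c^2$, so $F_e$ has two real roots. They lie in $[1-\sqrt c,1+\sqrt c]$, because $F_e\ge F_E$ and $F_E$ has the roots $1\pm\sqrt c$. We construct a protocol in which $\Lambda_e$ is always a root of $F_e$. This holds at $e=0$, since $F_0(1)=0$.

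Suppose that $\Lambda_{e-1}=x$ is a root of $F_{e-1}$, and write the roots of $F_e$ as $x_*\pm\rho$. From $F_e(x)=-\gamma(1+\gamma)^{E-e}x^2$ we get $\rho^2=(x-x_*)^2+\gamma x^2$. Put

$$\rho_i=\sqrt{(x-x_*)^2+i\gamma x^2/M},\qquad0\le i\le M .$$

These radii increase to $\rho$. So there is a martingale with $Z_0=x$ and $Z_i\in\{x_*-\rho_i,x_*+\rho_i\}$. Its conditional variances are $\rho_i^2-\rho_{i-1}^2=\kappa x^2/M^2$.

The variable $Y=1+M(Z_i-Z_{i-1})/x$ therefore has conditional mean $1$ and conditional variance $\kappa$. It is nonnegative when $M=1$, since then $Y=Z_1/x$. It is also nonnegative when $2M\sqrt c\le1-\sqrt c$, which is the other hypothesis.

Let step $i$ of the epoch output $Z_i$. Take its conditional law as $P_k$, and let $Q_k$ have density $Y$ with respect to $P_k$. By (3), $L_e=Z_M/x$, so $\Lambda_e=Z_M$ is a root of $F_e$. After $E$ epochs $|\Lambda-1|=\sqrt c$, and $d_{\rm TV}(P,Q)=\frac12\sqrt c=U(c)$. The reverse inequality $W\le U(c)$ is (1). ∎

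### B.4 The limit at fixed noise

*Proof of Proposition 3.5.* For $0\le\theta\le1$ let $P_\theta$ have density $\prod_k(1+\theta q_k(Y_k-1))$ with respect to $P$. The function $f(\theta)=\mathbb E_{P_\theta}\phi$ is a polynomial, and

$$f'(\theta)=\mathbb E_{P_\theta}\Bigl[\phi\sum_kd_k\Bigr],\qquad d_k=\frac{q_k(Y_k-1)}{1+\theta q_k(Y_k-1)} .$$

The denominator of $d_k$ is the conditional density of step $k$, and it is at least $1-q$. So under $P_\theta$ the $d_k$ are martingale differences, with $d_k\ge-q/(1-q)$ and with conditional variance at most $q^2\kappa/(1-q)$. By Theorem 4.1, for every $x$,

$$f'(\theta)\le\mathbb E_{P_\theta}\Bigl(x+\sum_kd_k\Bigr)_+-xf(\theta)\le V(x,a^2)-xf(\theta)+\zeta .$$

The infimum over $x$ gives $f'\le aI(f)+\zeta$. Divide by the right side and integrate over $\theta\in[0,1]$. The bound on total variation follows from $I\le m$. ∎

*Proof of Theorem 3.6, upper bounds.* Let $T_k$ be the sum of $Y_i-1$ over the steps $i<k$ in the epoch of $k$. Then $M+T_k\ge1$. Within each epoch the following product telescopes, so (3) becomes

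$$\Lambda=\prod_k\Bigl(1+\frac{Y_k-1}{M+T_k}\Bigr).$$

Fix $0<\delta<1$. Put $q=1/((1-\delta)M)$ and $q_k=\min\{q,1/(M+T_k)\}$, and let $\tilde Q$ be as in Proposition 3.5. The densities of $Q$ and $\tilde Q$ agree outside the event $\mathcal B=\{T_k<-\delta M\text{ for some }k\}$.

Let $t=\min\{1,\delta/(2\kappa)\}$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb E_{k-1}e^{-t(Y_k-1)}\le e^{t^2\kappa}$ under $P$. Apply the maximal inequality for nonnegative supermartingales in each epoch. A union bound then gives

$$P(\mathcal B)\le E\,e^{-t\delta M+t^2\kappa M}\le E\,e^{-t\delta M/2}\to0 .$$

By the Cauchy–Schwarz inequality, $d_{\rm TV}(Q,\tilde Q)\le Q(\mathcal B)\le\sqrt{(1+c_E)P(\mathcal B)}$. This tends to zero uniformly over admissible protocols. In Proposition 3.5 we have $a\to\mu/(1-\delta)$ and $\zeta\to0$. So $\limsup W\le m\mu/(1-\delta)$, and $\int_\alpha^{\beta'}\mathrm dt/I(t)\le\mu/(1-\delta)$ whenever $\alpha<\beta'<\beta$. Let $\beta'\uparrow\beta$ and $\delta\downarrow0$.

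*Lower bound.* We use one result of Ertan and van Dijk (2026, Step 2 in the proof of Lemma B.1, as applied in Theorem 3.5). Take Gaussian steps $P_k=N(0,1)$ and $Q_k=N(1/\sigma,1)$ with $\kappa=e^{1/\sigma^2}-1$. If $M\to\infty$ and $E\kappa/M\to\nu^2$, then $\ln\Lambda$ converges under $P$ in distribution to $N(-\nu^2/2,\nu^2)$.

Fix $0<\tau<\min\{1,\mu^2/2\}$ and put $\nu^2=\mu^2-\tau$. Use Gaussian steps in all but the last $\lfloor\tau M/\kappa\rfloor$ epochs, and call their likelihood ratio $\Lambda'$. In the remaining epochs run (9) from the starting point $M(1-1/\Lambda')$, with $b=\kappa+\sqrt\kappa$, and call the likelihood ratio of these epochs $\Lambda''$. We have

$$(\Lambda'\Lambda''-1)_+=\Lambda'\bigl((1-1/\Lambda')+(\Lambda''-1)\bigr)_+ .$$

By (14), Theorem 4.2 and the scaling $V(Mx,M^2\tau)=MV(x,\tau)$, its conditional expectation given the first part is at least

$$\Lambda'\bigl\{V(1-1/\Lambda',\tau)-\tau/2-o(1)\bigr\},$$

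where the $o(1)$ does not depend on $\Lambda'$. Let $\ln\Gamma\sim N(-\nu^2/2,\nu^2)$ and $X=1-1/\Gamma$. Since $\mathbb E_P\Lambda'=1$, Fatou's lemma gives

$$\liminf W\ge\mathbb E(\Gamma-1)_++\mathbb E\bigl[\Gamma\,(V(X,\tau)-X_+)\bigr]-\tau/2 .$$

The first term is $2\Phi(\nu/2)-1=2\Phi(\mu/2)-1-O(\tau)$. The integrand of the second term is nonnegative. By Lemma A.1(e) there is $c_0>0$ such that $V(x,\tau)\ge c_0\tau/|x|$ for $x\le-\sqrt\tau$. On $-1\le X\le0$ we have $\Gamma\ge\frac12$, and the density of $X$ is bounded below there by a positive constant that depends only on $\mu$. So the second term is at least $c_1\tau\ln(1/\tau)$, where $c_1>0$ does not depend on $\tau$. For small $\tau$ this exceeds the losses of order $\tau$, which proves the strict inequality. ∎

### B.5 Proof of Remark 4.3

Let $1<\lambda\le2$, $\theta=\lambda(\lambda-1)/2$ and $\ell=\ln R$. The step is symmetric in the two hypotheses, so it suffices to show that $\mathbb E_{P_k}Y_k^\lambda\le(1+\kappa)^\theta$. Direct computation gives

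$$\mathbb E_{P_k}Y_k^\lambda-1=\frac{\omega\,(R^\lambda-1)(1-R^{1-\lambda})}{1+R}=\kappa\theta\,\frac{\Psi(\lambda)}{\Psi(2)},\qquad\Psi(\lambda)=\int_0^\ell e^{\lambda t}\,\mathrm dt\int_0^\ell e^{-(\lambda-1)t}\,\mathrm dt .$$

The derivative of $\ln\Psi$ is the mean of $t$ under the first weight minus its mean under the second. The first mean is at least $\ell-1$, and the second is at most $\ell/2$. Since $R\ge e^2(1+\kappa)^3$, the derivative is at least $\frac32\ln(1+\kappa)$. Also $1-\theta=(2-\lambda)(1+\lambda)/2\le\frac32(2-\lambda)$. Hence $\Psi(\lambda)/\Psi(2)\le(1+\kappa)^{\theta-1}$. Finally, the concavity of $x^\theta$ gives $\kappa\theta(1+\kappa)^{\theta-1}\le(1+\kappa)^\theta-1$. ∎
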